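# A Short Proof of the LME-MPEC Convergence Theorem for Convex Lower-Level Problems, and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Nie, Wang and Zhong state a two-part convergence theorem for a penalty algorithm that solves bilevel problems through Lagrange multiplier expressions (LMEs). We give a short proof in the setting they announce, namely a smooth convex lower-level objective with linear constraints. The stationarity part holds because its constraint qualification is never satisfied once there is a lower-level constraint. For LMEs obtained from a continuous left inverse, this follows by differentiating one identity, and convexity is not needed. The complementarity part takes one inequality. Like the original proof, it uses feasibility and penalty parameters tending to infinity. The printed statement omits convexity and these last two conditions, and we show by examples that it is false if any one of the three is simply dropped.

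## 1 Introduction

In bilevel optimization, some variables are required to solve a second optimization problem parametrized by the others. Hyperparameter selection for support vector machines (SVMs) is a typical instance. This paper concerns the problem

$$\min_{(x,y)\in\mathbb{R}^n\times\mathbb{R}^p}\; F(x,y)\quad s.t.\quad y\in S(x), \tag{1.1}$$

in which $S(x)$ consists of the minimizers of

$$(P_x):\quad \min_y\; f(x,y)\quad s.t.\quad g(x,y):=Ay-b(x)\ge 0,$$

with $A\in\mathbb{R}^{m\times p}$. The Karush–Kuhn–Tucker (KKT) conditions of $(P_x)$ are

$$\nabla_y f(x,y)=A^\top\lambda,\qquad 0\le g(x,y)\perp\lambda\ge 0. \tag{1.2}$$

We assume that $F,f,b$ and $\nabla_y f$ are continuously differentiable. The condition on $\nabla_y f$ is implicit in [1], which differentiates this map and passes to limits in its derivative.

Using (1.2) in place of $y\in S(x)$ gives a mathematical program with equilibrium constraints (MPEC). Lagrange multiplier expressions [2, 3] remove $\lambda$ by writing it as a function of $(x,y)$. Huang, Nie, Wang and Zhong [1] apply a penalty algorithm to the resulting problem. Their main result [1, Theorem 3.5] makes two assertions: (i) a complementary limit of the iterates is strongly stationary under a condition called MFCQ-LME-R, and (ii) a limit of global solutions of the penalized problems is complementary. Their condition is modeled on the relaxed Mangasarian–Fromovitz constraint qualification (MFCQ) used by Ward, Zemkoho and Ahipaşaoğlu [4] to study penalization of general MPECs.

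The only earlier proof of this theorem known to us is the one in [1]. For (i), it normalizes multiplier sequences, extracts limits and uses their signs. The sign claims are not valid in general (Example 4.1). Indeed, the classical analyses of penalty methods [5, 6] need extra hypotheses to reach strong stationarity, and a minimizer of an MPEC need not be strongly stationary [7]. We examine the constraint qualification instead. The closest result in this direction is due to Gfrerer and Ye [8, Proposition 5]. They show that an MPEC version of the MFCQ fails when the multipliers are kept as variables and are not unique, for lower-level constraints independent of $x$. The failure found here comes from eliminating the multipliers, and it occurs even when they are unique.

The paper makes three contributions.

- We show that for $m\ge1$, MFCQ-LME-R fails at every feasible point if $f$ is convex in $y$ or the LME comes from a continuous left inverse. Under either assumption, (i) follows at once, and it is vacuous unless $m=0$.
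- We prove (ii) by one inequality, for feasible problems and penalty parameters tending to infinity. The hypothesis of [1] that $F$ attains a finite minimum is not needed.
- We show that the printed statement, read without these conditions, is false, so no proof of that literal reading exists.

The conditions we need all come from [1]. Convexity is announced in its abstract. Its proof of (ii) picks a feasible point and takes the penalty parameter arbitrarily large.

### Notation

We write $z=(x,y)$ and $[m]=\{1,\dots,m\}$. The norm is Euclidean, and $\mathbf 1$ is a vector of ones. For a vector-valued map $\phi$, $\nabla\phi$ is its Jacobian and $\nabla_y\phi$ is its Jacobian in $y$. For an index set $\alpha$, $g_\alpha$ is the subvector $(g_i)_{i\in\alpha}$.

## 2 Expressions of Lagrange Multipliers

Write $\mathcal K$ for the set of all $z$ at which (1.2) has a solution $\lambda$.

**Definition 2.1.** *A map $\tau:\mathbb{R}^{n+p}\to\mathbb{R}^m$ is an LME if $\lambda=\tau(z)$ solves (1.2) at every $z\in\mathcal K$.*

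The multipliers need not be unique. Fix a continuously differentiable LME $\tau$, and set

$$\phi:=\nabla_y f-A^\top\tau,\qquad h:=g^\top\tau .$$

Both $\phi$ and $h$ vanish on $\mathcal K$, and $\mathcal K$ is exactly the feasible set of

$$\text{(LME-MPEC)}\qquad \min_z\; F(z)\quad s.t.\quad \phi(z)=0,\quad 0\le g(z)\perp\tau(z)\ge0. \tag{2.1}$$

The standard construction of LMEs [1, 2] uses

$$H:=\begin{bmatrix}A^\top\\ \operatorname{diag}(g)\end{bmatrix},\qquad \hat f:=\begin{bmatrix}\nabla_y f\\ 0\end{bmatrix}.$$

We consider two alternative assumptions.

**(C)** The function $f(x,\cdot)$ is convex for every $x$.

**(L)** There is a continuous matrix function $L$ with $LH=I_m$ and $\tau=L\hat f$.

Assumption (C) puts no further restriction on the LME, and (L) allows nonconvex $f$.

**Example 2.2.** The SVM model of [1, Section 4] has lower-level objective $\frac12\|w\|^2+\frac12\sum_i e^{c_i}\xi_i^2$. The slack $\xi_i$ appears only in the $i$th constraint, with coefficient one, and the LME is $\tau_i=e^{c_i}\xi_i$. Both (C) and (L) hold. The $\xi$-components of $\phi$ vanish identically, so the gradients $\nabla\phi_j$ are linearly dependent everywhere.

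## 3 Convergence of the Penalty Algorithm for (2.1)

The definitions and the algorithm in this section are those of [1]. For $z^*\in\mathcal K$, partition $[m]$ into

$$\alpha:=\{i:\tau_i(z^*)>0\},\qquad \gamma:=\{i:g_i(z^*)>0\},\qquad \beta:=\{i:g_i(z^*)=\tau_i(z^*)=0\}.$$

Put $\Phi:=(\phi,g_\alpha,\tau_\gamma)$, so that $\Phi(z^*)=0$.

**Definition 3.1.** *MFCQ-LME-R holds at $z^*\in\mathcal K$ if $J:=\nabla\Phi(z^*)$ has full row rank and some $d\in\mathbb{R}^{n+p}$ satisfies*

$$Jd=0,\qquad \nabla g_i(z^*)^\top d>0,\quad \nabla\tau_i(z^*)^\top d>0\quad(i\in\beta). \tag{3.1}$$

**Definition 3.2.** *A point $z^*\in\mathcal K$ is strongly (S-)stationary if*

$$\nabla F(z^*)=\nabla\phi(z^*)^\top\lambda+\nabla g(z^*)^\top\mu+\nabla\tau(z^*)^\top\nu$$

*for some $\lambda,\mu,\nu$ with $\mu_\gamma=0$, $\nu_\alpha=0$, $\mu_\beta\ge0$ and $\nu_\beta\ge0$.*

Our proof rests on the following fact.

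**Theorem 3.3.** *Let $m\ge1$, and assume (C) or (L). Then MFCQ-LME-R fails at every point of $\mathcal K$.*

For $\theta>0$, the penalized problem is

$$\min_z\; F(z)+\theta h(z)\quad s.t.\quad \phi(z)=0,\quad g(z)\ge0,\quad\tau(z)\ge0. \tag{3.2}$$

**Definition 3.4.** *A feasible point of (3.2) is an $\varepsilon$-KKT point if there are $\lambda$, $\mu\ge0$ and $\nu\ge0$ such that, at this point,*

$$\|\nabla F+\theta\nabla h-\nabla\phi^\top\lambda-\nabla g^\top\mu-\nabla\tau^\top\nu\|\le\varepsilon,\qquad \mu^\top g=\nu^\top\tau=0.$$

**Algorithm 1.** Take positive parameters $\theta_1<\theta_2<\cdots$ and positive tolerances $\varepsilon_1>\varepsilon_2>\cdots$. For $t=1,2,\dots$, find an $\varepsilon_t$-KKT point $z^{(t)}$ of (3.2) with $\theta=\theta_t$.

In [1], the loop is printed as continuing while $h(z^{(t)})\le\varepsilon^*$, for a given $\varepsilon^*>0$. The opposite test was presumably intended, but with it no infinite run has a complementary limit. The next theorem covers every infinite run, whichever test is used, or none. It is proved in the Appendix, together with Theorem 3.3.

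**Theorem 3.5.** *Let Algorithm 1 generate a sequence $z^{(t)}\to z^*$.*

*(i) Assume (C) or (L). If $\varepsilon_t\to0$, $0\le\tau(z^*)\perp g(z^*)\ge0$ and MFCQ-LME-R holds at $z^*$, then $z^*$ is an S-stationary point of (2.1).*

*(ii) Assume $\mathcal K\ne\emptyset$ and $\theta_t\to\infty$. If each $z^{(t)}$ is a global solution of (3.2) with $\theta=\theta_t$, then $\tau_i(z^*)g_i(z^*)=0$ for all $i\in[m]$.*

## 4 Examples: Necessity of the Assumptions

None of the assumptions that open (i) and (ii) can be deleted. In each example below, $F$ attains its minimum, and the iterates are both global solutions and exact KKT points of (3.2). They also satisfy $h\le1$, so with $\varepsilon^*=1$ and starting point $z^{(1)}$ the loop printed in [1] never stops.

**Example 4.1 (Part (i) without (C) or (L)).** Let $n=p=m=2$ and

$$F=(y_1-1)^2+y_2^2,\qquad f=\tfrac12y_1^2+y_1y_2-\|x\|^2y_2,\qquad g=y.$$

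Then (1.2) reads $0\le y\perp\lambda\ge0$ with $\lambda=\nabla_yf=(y_1+y_2,\;y_1-\|x\|^2)$. The first complementarity pair forces $y_1=0$, and the second then forces $x=0$. Hence

$$\mathcal K=\{x=0,\ y_1=0,\ y_2\ge0\}.$$

Since $f(0,y)\ge0$ for $y\ge0$ and $f=0$ on $\mathcal K$, this is also the feasible set of (1.1). The origin is the unique global solution of (1.1).

Because $x=0$ on $\mathcal K$, the polynomial map $\tau:=\nabla_yf-x$ is an LME, and $\phi=x$. At the origin, $\beta=\{1,2\}$, $\nabla\phi$ has full row rank, and $d=(0,0,1,1)$ gives

$$\nabla\phi\,d=0,\qquad\nabla g\,d=(1,1),\qquad\nabla\tau\,d=(2,1).$$

So MFCQ-LME-R holds there. S-stationarity would imply $\nabla F(0)^\top d\ge0$, whereas $\nabla F(0)^\top d=-2$.

The feasible set of (3.2) is $\{x=0,\ y\ge0\}$, and its objective there is $(y_1-1)^2+y_2^2+\theta(y_1^2+2y_1y_2)$. The unique minimizer is $(0,0,s,0)$ with $s=1/(1+\theta)$. It is a KKT point, with

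$$\lambda=(-\theta s,0),\qquad\mu=(0,2\theta s),\qquad\nu=0.$$

As $\theta\to\infty$, these points converge to the origin, which is not S-stationary.

This example also locates the gap in [1]. The argument there does not use (C) or (L), and it treats the limits of $\mu_i-\theta\tau_i$ and $\nu_i-\theta g_i$ as nonnegative for $i\in\beta$. Here $\mu_1-\theta\tau_1=-\theta s\to-1$.

**Example 4.2 (Part (ii) with bounded penalties).** Let $n=p=m=1$, $f=y^2/2$, $g=\tau=y$ and $F=x^2+(y-1)^2$. Then $\mathcal K=\{y=0\}$, $\phi\equiv0$ and $z^{(t)}=(0,1/(1+\theta_t))$. For $\theta_t=2-1/t$, the limit has $h=1/9$.

**Example 4.3 (Part (ii) without feasibility).** Let $n=m=1$, $p=2$ and

$$F=0,\qquad f=y_1+\max\{0,e^{-y_2}-y_1\}^3,\qquad g=y_1.$$

The function $f$ is convex and twice continuously differentiable. On $\{y_1\ge0\}$ it is positive with infimum zero. Hence $\mathcal K=\emptyset$, and $\tau:=y_1$ is trivially an LME.

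The equation $\phi_2=0$ makes the maximum vanish, and then $\phi_1=0$ gives $y_1=1$. Thus $h=1$ on the whole feasible set of (3.2). The point $(0,1,1)$ is a global solution for every $\theta$, and it is a KKT point with $\lambda=(-2\theta,0)$ and $\mu=\nu=0$. It is not complementary.

## 5 Conclusion

For a convex lower level, or an LME given by a continuous left inverse, part (i) of the convergence theorem of [1] reduces to the case without lower-level constraints. It therefore gives no stationarity guarantee for the SVM model, and such a guarantee would need a different constraint qualification. For nonconvex lower levels with general LMEs, part (i) can fail. Part (ii) holds for every feasible problem when the penalty parameters tend to infinity.

## References

[1] Lei Huang, Jiawang Nie, Jiajia Wang, and Suhan Zhong. Bilevel optimization for hyperparameter learning in supporting vector machines. In *Proceedings of the 1st Conference on Topology, Algebra, and Geometry in Data Science*, PMLR 321, pages 45–55, 2026.

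[2] Jiawang Nie. Tight relaxations for polynomial optimization and Lagrange multiplier expressions. *Mathematical Programming*, 178:1–37, 2019.

[3] Jiawang Nie, Li Wang, Jane J. Ye, and Suhan Zhong. A Lagrange multiplier expression method for bilevel polynomial optimization. *SIAM Journal on Optimization*, 31(3):2368–2395, 2021.

[4] Samuel Ward, Alain Zemkoho, and Selin Ahipaşaoğlu. Mathematical programs with complementarity constraints and application to hyperparameter tuning for nonlinear support vector machines. *arXiv:2504.13006*, 2025.

[5] Xinmin Hu and Daniel Ralph. Convergence of a penalty method for mathematical programming with complementarity constraints. *Journal of Optimization Theory and Applications*, 123:365–390, 2004.

[6] Sven Leyffer, Gabriel López-Calva, and Jorge Nocedal. Interior methods for mathematical programs with complementarity constraints. *SIAM Journal on Optimization*, 17(1):52–77, 2006.

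[7] Holger Scheel and Stefan Scholtes. Mathematical programs with complementarity constraints: Stationarity, optimality, and sensitivity. *Mathematics of Operations Research*, 25(1):1–22, 2000.

[8] Helmut Gfrerer and Jane J. Ye. New constraint qualifications for mathematical programs with equilibrium constraints via variational analysis. *arXiv:1611.07891*, 2016.

[9] Jean-Jacques Moreau. Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France*, 93:273–299, 1965.

[10] Anthony V. Fiacco and Garth P. McCormick. *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*. Wiley, 1968.

## Appendix: Proofs of Theorems 3.3 and 3.5

The two cases of Theorem 3.3 are independent of each other. Case (L) needs only differentiation and linear algebra. Case (C) uses a proximal subproblem in the sense of Moreau [9], and Brouwer's theorem that a continuous map of a closed Euclidean ball into itself has a fixed point. Part (ii) of Theorem 3.5 is the classical exterior penalty estimate [10].

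### Proof of Theorem 3.3

Suppose that MFCQ-LME-R holds at $z^*\in\mathcal K$.

**Case (L).** Let

$$r:=H\tau-\hat f=(-\phi,\ g_1\tau_1,\dots,g_m\tau_m).$$

Then $Lr=\tau-\tau=0$ identically. Since $r(z^*)=0$ and $L$ is continuous, difference quotients give $L(z^*)\nabla r(z^*)=0$.

The rows $p+i$, $i\in\beta$, of $\nabla r(z^*)$ are zero. Its other rows are nonzero multiples of the rows of $J$, so they are linearly independent. Hence only the columns $p+i$, $i\in\beta$, of $L(z^*)$ can be nonzero. The corresponding rows of $H(z^*)$ are zero, because $g_\beta(z^*)=0$. Thus $I_m=L(z^*)H(z^*)=0$, which is impossible for $m\ge1$.

**Case (C).** We find a point of $\mathcal K$ at which $g>0$ and $\tau>0$.

*Step 1: points with $g,\tau>0$.* Let $s\in\mathbb{R}$ and $v\in\mathbb{R}^p$ be small. Since $JJ^\top$ is invertible, the implicit function theorem gives a $C^1$ map $z(s,v)=z^*+sd+J^\top w(s,v)$ with $w(0,0)=0$ and

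$$\Phi(z(s,v))=(v,\ s^2\mathbf 1).$$

Differentiating in $s$ and using $Jd=0$ gives $\partial_sz(0,0)=d$. We claim that there are $\delta,C>0$ such that, for all small $s>0$ and all $\|v\|\le\delta s$,

$$\phi=v,\qquad g>0,\qquad\tau>0,\qquad h\le Cs^2\qquad\text{at } z(s,v). \tag{A.1}$$

For $i\in\alpha\cup\gamma$, one of $g_i,\tau_i$ equals $s^2$ and the other is close to a positive constant. For $i\in\beta$, we have $g_i=s\nabla g_i(z^*)^\top d+O(\|v\|)+o(s)$, and likewise for $\tau_i$. By (3.1), both are positive and $O(s)$ if $\delta$ is small. This proves the claim.

*Step 2: a locally injective map that fixes $\mathcal K$.* Choose $0<\kappa\le\delta^2/C$ such that $-\kappa$ is not an eigenvalue of $\nabla_y\phi(z^*)$, and define

$$\Theta(x,y):=\big(x,\ y+\phi(x,y)/\kappa\big).$$

This map fixes every point of $\mathcal K$. Its Jacobian at $z^*$ is invertible, so it is injective on a neighborhood $U$ of $z^*$. Fix $s>0$ so small that, for all $v$ in the ball $B:=\{\|v\|\le\delta s\}$, (A.1) holds and both $z(s,v)$ and $\Theta(z(s,v))$ lie in $U$.

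*Step 3: a fixed point.* For $v\in B$, write $z=(x,y)=z(s,v)$. Let $Y=Y(v)$ be the unique minimizer of the $\kappa$-strongly convex function

$$q_v(\eta):=f(x,\eta)-v^\top\eta+\tfrac\kappa2\|\eta-y\|^2\quad\text{over}\quad\{\eta:A\eta\ge b(x)\}.$$

By (A.1), $y$ is strictly feasible and $\nabla q_v(y)=A^\top\tau(z)$. Optimality of $Y$ gives $\nabla q_v(Y)^\top(y-Y)\ge0$. Together with strong convexity, this yields

$$\kappa\|Y-y\|^2\le\nabla q_v(y)^\top(y-Y)=\tau(z)^\top\big(g(z)-g(x,Y)\big)\le h(z)\le Cs^2.$$

Since $\kappa C\le\delta^2$, the map $v\mapsto\kappa(Y-y)$ sends $B$ into $B$.

This map is continuous. If $v_k\to v$, the points $Y(v_k)$ are bounded, and any cluster point $\bar Y$ is feasible for the problem at $v$. A strictly feasible $\eta$ for that problem is feasible at $v_k$ for large $k$, so $q_v(\bar Y)\le q_v(\eta)$. Such $\eta$ are dense in the feasible set because $y$ is one of them. Hence $\bar Y=Y(v)$.

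Brouwer's theorem now gives $v\in B$ with $v=\kappa(Y-y)$. For this $v$,

$$(x,Y)=\Theta(z),\qquad\nabla q_v(Y)=\nabla_yf(x,Y).$$

The constraints are linear, so the minimizer $Y$ satisfies the KKT conditions for $q_v$. By the second equality, these are exactly (1.2) at $(x,Y)$. Thus $\Theta(z)\in\mathcal K$, and so $\Theta(\Theta(z))=\Theta(z)$. Injectivity on $U$ gives $z=\Theta(z)\in\mathcal K$. Then $h(z)=0$, which contradicts $g(z)>0$, $\tau(z)>0$ and $m\ge1$. ∎

### Proof of Theorem 3.5

By continuity, $\phi(z^*)=0$, $g(z^*)\ge0$ and $\tau(z^*)\ge0$.

(i). Here $z^*\in\mathcal K$, so Theorem 3.3 forces $m=0$. Definition 3.4 then reads

$$\nabla F(z^{(t)})=\nabla\phi(z^{(t)})^\top\lambda^{(t)}+o(1).$$

Since $\nabla\phi(z^*)$ has full row rank, $\lambda^{(t)}$ converges to some $\lambda$ with $\nabla F(z^*)=\nabla\phi(z^*)^\top\lambda$. This is S-stationarity.

(ii). Any $\bar z\in\mathcal K$ is feasible for (3.2) and has $h(\bar z)=0$. Global optimality of $z^{(t)}$ gives

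$$0\le h(z^{(t)})\le\frac{F(\bar z)-F(z^{(t)})}{\theta_t}\longrightarrow0,$$

because $F(z^{(t)})\to F(z^*)$. So $h(z^*)=0$, and each of its nonnegative terms $g_i(z^*)\tau_i(z^*)$ is zero. ∎
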